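# Transformers Learn Minimax Optimal Nonlinear Estimation in an Unknown Basis in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining can improve on the rates available from a single prompt by learning a basis shared by the tasks. We show that it can also learn the optimal *nonlinear* estimator in that basis, in polynomial time. We study a transformer with looped linear attention and a looped polynomial feedforward block, trained by stochastic gradient descent on a convex loss. For every convex class of smooth functions with an unconditional basis, and every task distribution on it, the trained model is within a factor $n^\delta$ of the minimax risk, for any fixed $\delta>0$. It is told neither the class nor the basis. On Besov bodies with $1<p<2$ it attains the exact minimax rate, which is polynomially faster than that of any linear predictor. We then determine how many tasks are needed to pass the linear barrier. The ratio of Kolmogorov dimension to in-context dimension enters once in the statistical threshold. Under the bipartite planted clique conjecture it enters twice for polynomial-time learners, and this is tight when the ambient space is sufficiently coarse.

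## 1 Introduction

A pretrained transformer can solve a new regression problem from the examples in its prompt, an ability known as in-context learning (ICL). Kim, Nakamaki and Suzuki (2024) gave a statistical explanation of why pretraining helps. If all tasks have rapidly decaying coefficients in a common basis, a feature map followed by linear attention can encode that basis. The model then predicts at a rate that is impossible from the prompt alone.

This explanation leaves three questions. First, their predictor is linear in the responses, and they argue that for Besov classes with $p<2$ every meta-learner is held back by the Kolmogorov width. Second, pretraining is modeled as exact minimization of a nonconvex risk. Third, the necessary number of tasks is left open.

The questions are linked. In a known basis, thresholding overcomes the linear barrier (Donoho and Johnstone, 1998). In an unknown basis, thresholding appears to require dictionary learning, where efficient recovery is known only under assumptions on the coefficient distribution. We ask whether feasible pretraining can turn a network into the optimal estimator for a class that nobody has described to it, and at what cost.

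**Our contributions.** Let $n$ be the context length and $T$ the number of pretraining tasks.

- We prove an **oracle inequality for polynomial-time pretraining** (Theorem 3.3). The trained model competes with every decomposition of the tasks into a low-dimensional part and a sparse part over any dictionary.
- We deduce **near minimax optimality for every convex unconditional class** in an unknown basis (Theorem 4.1). Apart from a weak smoothness condition, the task distribution is arbitrary.
- For Besov bodies with $1<p<2$ we obtain the **exact minimax rate**, without logarithmic factors (Theorem 4.2).
- We show that the Kolmogorov width determines the cost of pretraining. Beyond the linear rate there are **two task diversity thresholds**, one statistical and one computational, separated by a power of $n$ (Theorem 5.1).

Section 2 defines the tasks, the model and the training procedure. Section 3 gives the general risk bound and Section 4 applies it. Section 5 treats the number of tasks. Proofs are in the appendix.

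### 1.1 Other Related Works

**Optimal rates for ICL.** Ching et al. (2026) obtain Hölder rates with small transformers. Ma, Wang and Samworth (2025) and Wakayama and Suzuki (2025) compare transformers with the Bayes predictor. Closest to our Besov result, Anato, Sakai and Imaizumi (2026) show that softmax transformers attain the rate for $1\le p<2$ in one dimension, up to a logarithm and over a wider range of smoothness than ours. Their network emulates Lepski's method, which uses the known spatial form of the sparsity. These works do not provide efficient training. Training guarantees exist in the mean-field limit (Kim and Suzuki, 2024) and for Gaussian single-index tasks (Oko et al., 2024).

**Dictionaries and meta-learning.** Maurer, Pontil and Romera-Paredes (2013) bound the risk of multitask sparse coding at the slow rate $n^{-1/2}$. Barak, Kelner and Steurer (2015) recover dictionaries under moment assumptions. We take from Hazan and Ma (2016) the idea that a sum-of-squares relaxation can replace a dictionary without being rounded; they use it for compression. The degree-two version of our loss corresponds to convex multitask feature learning (Argyriou et al., 2008). Optimizing a convex bound on the within-task error follows Khodak et al. (2019) and Denevi et al. (2019). Such bounds alone give slow rates, and our main technical step is a deflation argument that reaches minimax rates.

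**Computational gaps.** Our hard instances are mixtures with many components, for which Even, Giraud and Verzelen (2024) proved a gap for low-degree polynomials. Our reduction uses the Gaussianization and rotation tools of Ma and Wu (2015), Brennan, Bresler and Huleihel (2018) and Brennan and Bresler (2020).

## 2 Problem Setup

### 2.1 Nonparametric Regression

Inputs are drawn from a distribution $\mathcal P_{\mathcal X}$ on $[0,1]^d$ with density between $1/2$ and $2$. Let $(e_i)_{i\ge1}$ be the real trigonometric basis, ordered by frequency. We identify a function with its coefficient sequence, so $\|\cdot\|$ denotes both the Lebesgue $L^2$ norm and the Euclidean norm.

A task is $F=F_\beta=\sum_j\beta_j\psi_j$ with $\beta\sim\mathcal P_\beta$. Its prompt consists of $n$ independent pairs
$$y_k=F(x_k)+\xi_k,\qquad x_k\sim\mathcal P_{\mathcal X},\quad \xi_k\sim\mathcal N(0,1),$$
and a query $\tilde x\sim\mathcal P_{\mathcal X}$. A meta-learner sees $T$ independent prompts with labeled queries, and then makes a prediction $\hat y$ on a new prompt. Its risk is $\bar R=\mathbb E(\hat y-F(\tilde x))^2$.

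**Assumption 1** (unknown basis in a coarse space). For all $c\in\ell^2$,
$$\tfrac12\|c\|^2\le\Big\|\sum_jc_j\psi_j\Big\|^2\le2\|c\|^2 .$$
For some $\tau>1/2$, almost surely $\sum_i i^{2\tau}\langle F,e_i\rangle^2\le1$.

The learner knows $\tau$, but not $(\psi_j)$, $\mathcal P_\beta$ or $\mathcal P_{\mathcal X}$. The second condition is a Sobolev constraint of order $\tau d$. It bounds $F$ and all its Fourier tails uniformly by a constant $B$.

**Remark 2.1.** Kim et al. (2024) place the $\psi_j$ themselves in a coarse Besov ball. An infinite nearly orthonormal system cannot lie in a compact set, so we impose smoothness on the tasks. Every function in the Sobolev ball equals $\beta_1\psi_1$ for some basis. Hence the minimax rate without pretraining is $n^{-2\tau/(2\tau+1)}$, however fast $\beta$ decays.

### 2.2 In-Context Learning

Fix an even degree $q=2r\ge4$ and put $q'=q/(q-1)$. Tokens are embedded by $\Phi=(e_1,\dots,e_D)$, where $D\le n^{1/(2\tau)}$. Let $\mathcal K$ be the convex cone of fully symmetric tensors of order $q$ on $\mathbb R^D$ that are positive semidefinite as $D^r\times D^r$ matrices. For $M\in\mathcal K$ set
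$$Q_M(u)=\langle M,u^{\otimes q}\rangle .$$
This is a convex function (Lemma A.1).

**The model.** The trainable parameters are $M\in\mathcal K$ and an orthogonal projection $P$, with $P^\perp=I-P$. There are two weight-tied residual blocks.

1. A linear attention block updates a summary token by
$$z\leftarrow z+\frac1{4n}\sum_{k=1}^n\big(y_k-\langle z,\Phi(x_k)\rangle\big)\Phi(x_k),$$
as in von Oswald et al. (2023). Its equilibrium $z$ is the least squares fit.
2. A feedforward block iterates $u\leftarrow u+\eta_0(P^\perp z-u-\nabla Q_M(u))$ with a small step $\eta_0$. Its equilibrium is $u_M(P^\perp z)$, where $u_M(z)$ is the unique solution of $u+\nabla Q_M(u)=z$.

The prediction is $\hat y=\operatorname{clip}_B\langle\hat f,\Phi(\tilde x)\rangle$, where $\hat f=z-u_M(P^\perp z)$ and $\operatorname{clip}_B$ truncates to $[-B,B]$. If $M=\sum_jw_j^{\otimes q}$, then $\nabla Q_M$ is a two-layer network with activation $x\mapsto qx^{q-1}$. The cone $\mathcal K$ is a tractable enlargement of this family.

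**Pretraining.** With $\sigma=2/\sqrt n$ and $\lambda=(q-1)!!\,(2\sigma)^q$, define
$$\ell(M;z)=\max_u\Big\{\langle u,z\rangle-\tfrac12\|u\|^2-Q_M(u)\Big\}+\lambda\operatorname{Tr}M .$$
This loss is convex in $M$. Its gradient $\lambda I-u_M(z)^{\otimes q}$ is available from the forward pass. Let $H(M)$ be the $D\times D$ partial trace of $M$, defined by $\operatorname{Tr}(H(M)A)=\operatorname{Tr}(M(A\otimes I^{\otimes(r-1)}))$.

**Algorithm 1.** The inputs are $\theta\in(0,1)$ and positive integers $m_1,\dots,m_J$. Set $P_0=0$. For $j=0,\dots,J$:

1. Start from $M=0$ and make one pass over $T_0$ fresh prompts, with updates $M\leftarrow\operatorname{Proj}_{\mathcal K}\big(M-\eta\nabla\ell(M;P_j^\perp z)\big)$. Let $M_j$ be the average of the points at which gradients were taken.
2. If $j<J$, obtain $P_{j+1}$ by adding to the range of $P_j$ the top $\lceil(2/\theta)^qm_{j+1}\rceil\wedge D$ eigenvectors of $H(M_j)$.

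Return $(P_J,M_J)$.

**Remark 2.2** (running time). We work in real arithmetic and analyze exact equilibria and projections. On the event in Lemma 3.1, both blocks are gradient descent on strongly convex problems with polynomial condition number. Projection onto $\mathcal K$ is a semidefinite program of size $D^{O(q)}$. Errors of size $\zeta$ in these computations add at most $\zeta n^{O(q)}$ to the SGD bound (3) and to the prediction. Thus depth and time $n^{O(q)}$ suffice.

Implicit constants depend only on $d$, $\theta$ and the fixed exponents. A quantity is *negligible* if it is $n^{-\omega(1)}$.

## 3 Risk Bounds for In-Context Learning

The attention block reduces regression to denoising. Put $\Delta=D^{-2\tau}+n^{-1}\log^2n$.

**Lemma 3.1.** There are random vectors $f,w\in\mathbb R^D$ such that $z=f+w$ outside an event of negligible probability. The vector $f$ is a function of $F$ and the design, and always satisfies $\|f-F\|^2\lesssim\Delta$. Given $F$ and the design, $w$ is centered Gaussian with covariance at most $\sigma^2I$.

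Predictions are bounded and our learners use polynomially many prompts. We may therefore replace every $z$ by $f+w$, and
$$\bar R\lesssim\mathbb E\|\hat f-f\|^2+\Delta.\tag{1}$$

**Definition 3.2.** A pair $(f,w)$ in $\mathbb R^D$ is a *$(\sigma,R)$-denoising model* if $R\ge\sigma\sqrt D$, $\mathbb E\|f+w\|^{2q}\le R^{2q}$, and the law of $w$ given $f$ is a mixture of centered Gaussians with covariance at most $\sigma^2I$.

Lemma 3.1 gives such a model with $R=O(1)$. We measure the complexity of the signal by
$$\mathcal E(m)=\inf\Big\{\mathbb E\Big\|f-v-\sum_ib_ia_i\Big\|^2+\sigma\sum_i\|a_i\|\,\big(\mathbb E|b_i|^{q'}\big)^{1/q'}\Big\}.$$
The infimum is over random vectors $v$ in a fixed subspace of dimension at most $m$, finite families of fixed vectors $a_i$, and random scalars $b_i$. No independence or incoherence is required.

**Theorem 3.3** (oracle inequality). In any $(\sigma,R)$-denoising model, run Algorithm 1 with $T_0=\lceil4(R/\sigma)^{2q+4}\rceil$ and $\eta=\sigma^2/(4\lambda^2(R/\sigma)^{2q})$. Then, with $m_0=0$,
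$$\mathbb E\|\hat f-f\|^2\le C_{q,\theta}\bigg[\sigma^2\Big(1+\sum_{j=1}^Jm_j\Big)+\sum_{j=0}^J\theta^{J-j}\mathcal E(m_j)\bigg].$$

One round of training gives only $\mathcal E(0)$. This charges $\sigma$ for a coefficient of order one, whereas least squares pays $\sigma^2$. Such directions should bypass the feedforward block, but they are unknown. Appendix A shows that, once the top eigenvectors of $H(M_j)$ are removed, *every* remaining subspace of dimension $m_{j+1}$ carries only a small fraction of the current loss. This applies to what remains of the unknown subspace, so the excess loss contracts in each round. Neither the subspace nor the dictionary has to be identified.

## 4 Minimax Optimality of In-Context Learning

### 4.1 Convex Unconditional Classes

A set $\mathcal B\subset\ell^2$ is *solid* if $\beta\in\mathcal B$ and $|\beta_j'|\le|\beta_j|$ for all $j$ imply $\beta'\in\mathcal B$. Convex solid sets include the coefficient balls of the Besov, anisotropic Besov, mixed smoothness and Triebel–Lizorkin spaces with indices at least one. Define
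$$\mathfrak I_n(\mathcal B)=\sup_{\beta\in\mathcal B}\sum_j\min\{\beta_j^2,n^{-1}\},\qquad\mathfrak R_n(\mathcal B)=\inf_{\hat F}\sup_{\beta\in\mathcal B}\mathbb E\|\hat F-F_\beta\|^2_{L^2(\mathcal P_{\mathcal X})}.$$
The second quantity is the minimax risk from $n$ samples for a statistician who knows both $\mathcal B$ and $(\psi_j)$. Donoho (1993) showed, in the sequence model, that thresholding in the known basis is nearly minimax for such sets. Pretraining can replace this knowledge.

**Theorem 4.1** (universal near-optimality). Let $D=\lfloor n^{1/(2\tau)}\rfloor$, $\theta=1/2$ and $J=\lceil\log_2n\rceil$. Run Algorithm 1 with $m_1=\dots=m_J=m$ for each power of two $m<2D$. Keep the model with the smallest squared query loss on $n^3$ further prompts. This uses $O(n^{q+2}\log n)$ tasks and time $n^{O(q)}$. Under Assumption 1, for every convex solid $\mathcal B$ that contains $\beta$ almost surely,
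$$\bar R\lesssim n^{2/q}\big(\mathfrak I_n(\mathcal B)+n^{-1}\big)\lesssim n^{2/q}\big(\mathfrak R_n(\mathcal B)+n^{-1}\big).$$
The constants depend only on $d$, $\tau$ and $q$.

### 4.2 Besov Bodies

For $1\le p<2$ and $s>1/2$, put $s'=s+1/2-1/p<s$ and
$$\mathcal B^s_p=\Big\{\beta:\ \Big(\sum_{2^l\le j<2^{l+1}}|\beta_j|^p\Big)^{1/p}\le2^{-ls'}\ \text{ for all }l\ge0\Big\}.$$
In a wavelet basis this corresponds to a ball of $B^\alpha_{p,\infty}$ with $s=\alpha/d$. Its minimax rate is $n^{-2s/(2s+1)}$ (Donoho and Johnstone, 1998). For $p>1$, a fixed degree $q$ attains this rate with no loss.

**Theorem 4.2** (exact minimax rate). Suppose Assumption 1 holds, $1<p<2$, and $\beta\in\mathcal B_p^s$ almost surely. Take $q\ge p/(p-1)$, $D=\lfloor n^{1/(2\tau)}\rfloor$, $\theta=2^{-s}$, $m_j=2^j$ and $2^J\asymp n^{1/(2s+1)}$. Then Algorithm 1 uses $O(n^{q+2}\log n)$ tasks and time $n^{O(q)}$, and
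$$\bar R\lesssim n^{-\frac{2s}{2s+1}}.$$

For $p=1$, Theorem 4.1 gives the same rate up to $n^{2/q}$. The nonlinear block is necessary, by the following version of the classical linear lower bound; see also Anato et al. (2026).

**Proposition 4.3.** Let $s'\ge\tau$. Consider predictions $\operatorname{clip}_B(\sum_kc_ky_k)$, where $c$ depends arbitrarily on the pretraining data, the design and the query. For some task distribution on $\mathcal B_p^s$ satisfying Assumption 1, all such predictions have $\bar R\gtrsim n^{-2s'/(2s'+1)}$, for every $T$.

This covers the architecture of Kim et al. (2024) with any feature map.

## 5 Minimax and Computational Lower Bounds

We now determine the number of tasks needed to pass the linear barrier. Fix $1<p<2$, $s'\ge2\tau$ and an even $q\ge p/(p-1)$. Let $\mathfrak P$ be the set of all triples $(\mathcal P_{\mathcal X},(\psi_j),\mathcal P_\beta)$ satisfying Assumption 1 with $\beta\in\mathcal B^s_p$ almost surely. Fix a target accuracy between the linear and minimax rates:
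$$\varepsilon^2=n^{-\nu},\qquad\frac{2s'}{2s'+1}<\nu\le\frac{2s}{2s+1}.$$
A meta-learner *attains* $\varepsilon$ if $\sup_{\mathfrak P}\bar R=O(\varepsilon^2)$ as $n\to\infty$. Three dimensions matter, which we round to integers:
$$N=n\varepsilon^2,\qquad K=\varepsilon^{-1/s'},\qquad D=\varepsilon^{-1/\tau}.$$
Here $N$ is the number of parameters that one prompt can fit. The Kolmogorov width of $\mathcal B^s_p$ falls to order $\varepsilon$ at dimension $K$, and that of the Sobolev ball at dimension $D$. The ratio $K/N$ is a positive power of $n$ exactly when $\varepsilon^2$ is beyond the linear rate. Define
$$T_{\rm stat}=D\cdot\frac KN,\qquad T_{\rm comp}=D\cdot\Big(\frac KN\Big)^2 .$$

We use the following hypothesis, from Conjecture 2.3 of Brennan and Bresler (2020).

**Bipartite planted clique conjecture.** Let $n_1,n_2$ be polynomially related and let $\kappa_i=o(\sqrt{n_i})$. No randomized polynomial-time test distinguishes, with vanishing error, a uniformly random $n_1\times n_2$ binary matrix from one in which a uniformly random $\kappa_1\times\kappa_2$ submatrix is set to one.

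**Theorem 5.1** (two task diversity thresholds). Fix any $\delta>0$.

1. Some meta-learner attains $\varepsilon$ with $O(T_{\rm stat}\log n)$ tasks. None does so with $T\le n^{-\delta}T_{\rm stat}$.
2. Some polynomial-time meta-learner attains $\varepsilon$ with $O(T_{\rm comp}+K^{2q+4}\log n)$ tasks. This is $O(T_{\rm comp})$ when $s'\ge(2q+4)\tau$.
3. Under the bipartite planted clique conjecture, no polynomial-time meta-learner attains $\varepsilon$ with $T\le n^{-\delta}T_{\rm comp}$.

The learner in part 2 combines Algorithm 1 with principal components and a gate for unusually large tasks. Part 3 holds for every architecture and training method, including those that consult the pretraining data at test time. At the minimax accuracy $N=n^{1/(2s+1)}$, and
$$T_{\rm stat}=N^{\frac s\tau+\frac{s-s'}{s'}},\qquad T_{\rm comp}=N^{\frac s\tau+2\frac{s-s'}{s'}}.$$

## 6 Conclusion

Polynomial-time pretraining can produce a nearly minimax estimator for any smooth convex class with an unconditional basis, without knowledge of the class or the basis. On Besov bodies with $1<p<2$ the rate is exact. The Kolmogorov width identified by Kim et al. (2024) does not limit the in-context rate. It sets the number of tasks, and the linear rate is the accuracy at which the statistical and computational thresholds separate.

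**Limitations.** The model is stylized. Its embedding and attention weights are fixed, its feedforward block has up to $D^q$ parameters, and it is trained on a surrogate loss. The noise is Gaussian with known variance. Nonconvex classes such as $p<1$ are not covered. The computational lower bound is conditional, and we prove a matching upper bound only under the condition in Theorem 5.1(2).

# Appendix

## A Proof of Theorem 3.3

Throughout, $\Pi$ denotes an orthogonal projection, and $Q_M^*(g)=\sup_u\{\langle u,g\rangle-Q_M(u)\}\ge0$ is the convex conjugate.

### A.1 Properties of the Cone

**Lemma A.1.** Let $M\in\mathcal K$.

- (a) $Q_M$ is nonnegative and convex.
- (b) $Q_M(\Pi\,\cdot)=Q_{M'}$ for some $M'\in\mathcal K$ with $\operatorname{Tr}M'=\operatorname{Tr}(M\Pi^{\otimes r})\le\operatorname{Tr}(H(M)\Pi)\le\operatorname{Tr}M$.
- (c) $\mathbb EQ_M(2w)\le\lambda\operatorname{Tr}M$, with equality if $w\sim\mathcal N(0,\sigma^2I)$.
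- (d) The function $\|\Pi u\|^q$ equals $Q_{M'}(u)$ for some $M'\in\mathcal K$.

*Proof.* (a) We have $Q_M(u)=\langle u^{\otimes r},Mu^{\otimes r}\rangle\ge0$. By full symmetry,
$$v^\top\nabla^2Q_M(u)v=q(q-1)\big\langle v\otimes u^{\otimes(r-1)},M(v\otimes u^{\otimes(r-1)})\big\rangle\ge0 .$$

(b) Take $M'=\Pi^{\otimes r}M\Pi^{\otimes r}$ and use $\Pi^{\otimes r}\preceq\Pi\otimes I^{\otimes(r-1)}\preceq I$.

(c) For $w\sim\mathcal N(0,\Sigma)$, all pairings in Isserlis' formula contribute equally, so $\mathbb EQ_M(w)=(q-1)!!\operatorname{Tr}(M\Sigma^{\otimes r})$. Use $\Sigma^{\otimes r}\preceq\sigma^qI$ and average over the mixture.

(d) Take $M'=\mathbb E(\Pi G)^{\otimes q}/(q-1)!!$ for a standard Gaussian vector $G$. ∎

### A.2 One Round of Training

For square integrable random vectors $f,g$ on the probability space of the test task, define
$$\mathcal J_f(M,g)=\mathbb E\|f-g\|^2+\mathbb EQ_M^*(g)+\lambda\operatorname{Tr}M,\qquad\mathcal C(f)=\inf_{M\in\mathcal K,\ g}\mathcal J_f(M,g).$$
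Write $g_M(z)=z-u_M(z)$.

**Lemma A.2.** Let $\bar M$ be the output of step 1 of Algorithm 1 on samples $z=f+w$ of a $(\sigma,R)$-denoising model. In expectation over the training samples,
$$\mathcal J_f(\bar M,g_{\bar M}(z))\le2\mathcal C(f)+2\sigma^2 .$$

*Proof.* Put $S(M)=\mathbb E\ell(M;z)-\frac12\mathbb E\|w\|^2$. We first show that for every $M\in\mathcal K$ and every $g$,
$$\tfrac12\mathcal J_f(M,g_M(z))\le S(M)\le\mathcal J_f(M,g).\tag{2}$$
By Fenchel duality,
$$\ell(M;z)=\min_g\big\{\tfrac12\|z-g\|^2+Q_M^*(g)\big\}+\lambda\operatorname{Tr}M,$$
and the minimum is attained at $\hat g=g_M(z)$.

For the upper bound in (2), insert $\bar g=\mathbb E[g\mid f]$. The cross term $\mathbb E\langle w,f-\bar g\rangle$ vanishes, and Jensen's inequality gives $\mathcal J_f(M,\bar g)\le\mathcal J_f(M,g)$.

For the lower bound, expanding the square gives
$$S(M)=\tfrac12\mathbb E\|f-\hat g\|^2-\mathbb E\langle w,\hat g\rangle+\mathbb EQ_M^*(\hat g)+\lambda\operatorname{Tr}M .$$
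Now use $\langle w,\hat g\rangle\le\frac12Q_M(2w)+\frac12Q_M^*(\hat g)$ and Lemma A.1(c).

We turn to the optimization. Since $S(0)\le R^2/2$, (2) shows that every $M$ with $S(M)\le S(0)$ satisfies $\|M\|_F\le\operatorname{Tr}M\le R^2/\lambda$. Also $\|u_M(z)\|\le\|z\|$, because $\langle u,\nabla Q_M(u)\rangle=qQ_M(u)\ge0$. The stochastic gradients therefore have second moment at most
$$2\lambda^2D^r+2R^{2q}\le\Gamma:=4\lambda^2(R/\sigma)^{2q}.$$
The standard bound for averaged projected SGD on a convex function, with $\eta=\sigma^2/\Gamma$, gives
$$\mathbb ES(\bar M)-\inf_{\mathcal K}S\le\frac{R^4}{2\lambda^2\eta T_0}+\frac{\eta\Gamma}2\le\sigma^2.\tag{3}$$
Combining (2) and (3) proves the lemma. ∎

### A.3 Bounding the Complexity

Put $W(g)=\inf_{M\in\mathcal K}\{\mathbb EQ_M^*(g)+\lambda\operatorname{Tr}M\}$, so that $\mathcal C(f)=\inf_g\{\mathbb E\|f-g\|^2+W(g)\}$.

**Lemma A.3.**

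- (a) $W(g+h)\le W(g)+W(h)$. Hence $\mathcal C(g+h)\le W(g)+\mathcal C(h)$.
- (b) For $c>0$ and $M\in\mathcal K$,
$$W(\Pi g)\le c\,\mathbb EQ_M^*(g)+c^{1-q}\lambda\operatorname{Tr}(H(M)\Pi).$$
In particular $\mathcal C(\Pi h)\le\mathcal C(h)$.
- (c) If $g$ lies in a fixed subspace of dimension at most $m$, then $W(g)\le4\sigma\sqrt{qm}\,(\mathbb E\|g\|^{q'})^{1/q'}$.

*Proof.* (a) Use $(Q_M+Q_{M'})^*(g+h)\le Q_M^*(g)+Q_{M'}^*(h)$.

(b) The function $Q(u)=cQ_M(\Pi u/c)=c^{1-q}Q_M(\Pi u)$ satisfies $Q^*(\Pi g)\le cQ_M^*(g)$. Apply Lemma A.1(b). The last claim follows by taking $c=1$.

(c) Let $\Pi$ project onto the subspace and take $Q(u)=c\|\Pi u/c\|^q$. Then $Q^*(g)\le c\|g\|^{q'}$. Put $b=2\sigma\sqrt{qm}$. By Lemma A.1(c), the trace term equals $c^{1-q}(2\sigma)^q\mathbb E\|\Pi G\|^q\le c^{1-q}b^q$. With $A=(\mathbb E\|g\|^{q'})^{1/q'}$ and $c=bA^{1-q'}$, both bounds equal $bA$. ∎

By (a) and the case $m=1$ of (c),
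$$\inf_v\mathcal C(f-v)\le4\sqrt q\,\mathcal E(m),\tag{4}$$
where $v$ ranges over random vectors in fixed subspaces of dimension at most $m$.

### A.4 Deflation

**Lemma A.4.** Let $0<c<1$ and $M\in\mathcal K$. Let $P$ and $P_+$ be orthogonal projections. Suppose the range of $P_+$ contains the range of $P$ and the top $\lceil c^{-q}m\rceil\wedge D$ eigenvectors of $H(M)$. Then for every $g$,
$$\mathcal C(P_+^\perp f)\le c\,\mathcal J_{P^\perp f}(M,g)+\frac{4q\sigma^2m}c+4\sqrt q\,\mathcal E(m).$$

*Proof.* Let $v$ lie in a fixed subspace $V$ of dimension at most $m$, and let $\Pi$ project onto $P_+^\perp V$. Then $P_+^\perp-\Pi$ is an orthogonal projection that annihilates $V$, and $\Pi=\Pi P^\perp$. Hence
$$P_+^\perp f=\Pi g+\Pi(P^\perp f-g)+(P_+^\perp-\Pi)(f-v).$$
We bound the three terms separately.

The matrix $H(M)$ is positive semidefinite with trace $\operatorname{Tr}M$. The range of $\Pi$ has dimension at most $m$ and is orthogonal to the selected eigenvectors. So $\operatorname{Tr}(H(M)\Pi)\le c^q\operatorname{Tr}M$, and Lemma A.3(b) gives
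$$W(\Pi g)\le c\big(\mathbb EQ_M^*(g)+\lambda\operatorname{Tr}M\big).$$
By Lemma A.3(c) and $q'\le2$,
$$W\big(\Pi(P^\perp f-g)\big)\le4\sigma\sqrt{qm}\,\big(\mathbb E\|P^\perp f-g\|^2\big)^{1/2}\le c\,\mathbb E\|P^\perp f-g\|^2+\frac{4q\sigma^2m}c .$$
The third term has complexity $\mathcal C$ at most $\mathcal C(f-v)$. Add these bounds using Lemma A.3(a), and apply (4). ∎

*Proof of Theorem 3.3.* Let $c_j$ be the expectation of $\mathcal C(P_j^\perp f)$ over the training data. Given the earlier rounds, $(P_j^\perp f,P_j^\perp w)$ is a $(\sigma,R)$-denoising model. Apply Lemma A.2, and then Lemma A.4 with $c=\theta/2$:
$$c_{j+1}\le\theta(c_j+\sigma^2)+\frac{8q\sigma^2m_{j+1}}\theta+4\sqrt q\,\mathcal E(m_{j+1}).$$
Also $c_0\le4\sqrt q\,\mathcal E(0)$ by (4). Finally,
$$\hat f-f=P_Jw+\big(g_{M_J}(P_J^\perp z)-P_J^\perp f\big),$$
so Lemma A.2 gives $\mathbb E\|\hat f-f\|^2\le2\sigma^2\,\mathbb E\operatorname{rank}P_J+4(c_J+\sigma^2)$. Unrolling the recursion and using $\operatorname{rank}P_J\le\sum_j\lceil(2/\theta)^qm_j\rceil$ completes the proof. ∎

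## B Proofs of the Minimax Rates

We write $\boldsymbol\Phi$ for the design matrix with rows $\Phi(x_k)$. Let $F_D$ and $a_j$ be the vectors of the first $D$ coefficients of $F$ and $\psi_j$. Then $F_D=\sum_j\beta_ja_j$, and Assumption 1 gives
$$\Big\|\sum_jc_ja_j\Big\|^2\le2\|c\|^2,\qquad\sum_j\|a_j\|^2\le2D,\qquad\|\beta\|^2\le2 .$$
We may use countably many $a_j$ in bounding $\mathcal E$, since the tails of the sums below vanish in mean square by dominated convergence.

### B.1 Proof of Lemma 3.1

Let $\hat\Sigma=\boldsymbol\Phi^\top\boldsymbol\Phi/n$. Its mean lies between $I/2$ and $2I$, and $\|\Phi(x)\|^2\le2^dD$. By the matrix Chernoff inequality (Tropp, 2015), $I/4\preceq\hat\Sigma\preceq4I$ except with probability $2De^{-cn/D}$. This is negligible because $\tau>1/2$.

The remainder $h=F-F_D$ satisfies $|h|\le B$ and $\|h\|^2\le D^{-2\tau}$. By the scalar Chernoff inequality, $n^{-1}\sum_kh(x_k)^2\le C\Delta$ except with probability $e^{-c\log^2n}$.

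On both events, set
$$f=F_D+\hat\Sigma^{-1}\frac1n\sum_kh(x_k)\Phi(x_k),\qquad w=\hat\Sigma^{-1}\frac1n\sum_k\xi_k\Phi(x_k).$$
Then $z=f+w$ and $\|f-F_D\|^2\le4C\Delta$. The conditional covariance of $w$ is $\hat\Sigma^{-1}/n\preceq\sigma^2I$. Off these events, set $f=F_D$ and $w=0$. ∎

### B.2 Proof of Theorem 4.1

Put $N=1\vee\sup_{\beta\in\mathcal B}\sum_j\min\{\beta_j^2/\sigma^2,1\}$, which we may assume is finite. No element of $\mathcal B$ has more than $N$ coordinates exceeding $\sigma$. For $l\ge0$, let $p_{lj}$ be the probability of the event
$$A_{lj}=\{2^l\sigma<|\beta_j|\le2^{l+1}\sigma\}.$$
Only the $O(\log n)$ levels with $2^l\le\sqrt n$ occur.

The average of $2^l$ independent copies of $(|\beta_j|)_j$ lies in $\mathcal B$, since $\mathcal B$ is solid and convex. Its $j$th coordinate exceeds $\sigma$ with probability at least $1-(1-p_{lj})^{2^l}\ge\frac12\min\{1,2^lp_{lj}\}$. Therefore
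$$\sum_j\min\{1,2^lp_{lj}\}\le2N .$$
Let $\mathcal I$ be the set of $j$ such that $2^lp_{lj}\ge1$ for some $l$. Then $|\mathcal I|\lesssim N\log n$ and $\sum_{j\notin\mathcal I}p_{lj}\le2^{1-l}N$.

In the definition of $\mathcal E$, take $v=\sum_{j\in\mathcal I}\beta_ja_j$. The remaining coefficients of size at most $\sigma$ contribute $O(\sigma^2N)$ to the squared error. Represent the others by the terms $\beta_j1_{A_{lj}}a_j$. By Hölder's inequality, level $l$ costs at most
$$2^{l+1}\sigma^2\sum_{j\notin\mathcal I}\|a_j\|p_{lj}^{1/q'}\lesssim2^l\sigma^2D^{1/q}(2^{-l}N)^{1/q'}\le\sigma^2N(2^lD)^{1/q}\le\sigma^2Nn^{3/(2q)}.$$
Since $\Delta\lesssim n^{-1}\log^2n$, it follows that $\mathcal E(m)\lesssim\sigma^2Nn^{3/(2q)}\log n$ for $m\ge|\mathcal I|$. Also $\mathcal E(m)=0$ for $m\ge D$, and $\mathcal E(0)\lesssim1$.

Take the smallest candidate $m\ge|\mathcal I|\wedge D$. By Theorem 3.3 and (1), its risk is at most a constant times
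$$\sigma^2N\big(\log^2n+n^{3/(2q)}\log n\big)\lesssim n^{2/q}\big(\mathfrak I_n(\mathcal B)+n^{-1}\big).$$
The query losses have bounded variance and there are $O(\log n)$ candidates. Validation therefore adds $O(n^{-3/2}\log n)$.

It remains to show $\mathfrak I_n\lesssim\mathfrak R_n$. Fix $\beta\in\mathcal B$ and $k\ge1$, and put $b_j=|\beta_j|\wedge n^{-1/2}$. By solidity, all functions $\sum_{j\le k}\pm b_j\psi_j$ belong to the class. Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $8$. By Assumption 1, the $L^2$ loss dominates a constant times the squared coefficient error of the estimator's projection onto the span. Assouad's lemma gives $\mathfrak R_n\gtrsim\sum_{j\le k}b_j^2$. Take the supremum over $k$ and $\beta$. ∎

### B.3 Proof of Theorem 4.2

Take $v=\sum_{i<2^j}\beta_ia_i$. Since $q'\le p$, Hölder's inequality gives
$$\sum_{2^l\le i<2^{l+1}}\big(\mathbb E|\beta_i|^{q'}\big)^{1/q'}\le2^{l(1-1/p)}\Big(\mathbb E\sum_{2^l\le i<2^{l+1}}|\beta_i|^p\Big)^{1/p}\le2^{l(1/2-s)}.$$
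Summing over $l\ge j$ yields $\mathcal E(m_j)\lesssim\Delta+\sigma2^{j(1/2-s)}$. This includes $j=0$, where $v=0$. With $\theta=2^{-s}$ and $2^J\asymp N$, Theorem 3.3 gives
$$\mathbb E\|\hat f-f\|^2\lesssim\sigma^2N+\sigma2^{-sJ}\sum_{j\le J}2^{j/2}+\Delta\lesssim\sigma^2N+\sigma N^{1/2-s}+\Delta.\tag{5}$$
Take $N=n^{1/(2s+1)}$ and apply (1). ∎

### B.4 Proof of Proposition 4.3

Take the uniform design, $\psi_j=e_j$ and $k=\lceil n^{1/(2s'+1)}\rceil$. Let $F$ be uniform on $\{\pm\gamma e_j:j\le k\}$ with $\gamma^2=k/(Cn)$. For a large constant $C\ge4$ we have $\gamma\le k^{-s'}$, so this distribution is admissible.

Condition on the pretraining data, the query and the design. Let $\boldsymbol\Phi$ have $k$ columns. We may assume $\|\boldsymbol\Phi\|_{\rm op}^2\le2n$, which fails with negligible probability. Then $\hat y=\operatorname{clip}_B(\mu+\|c\|Z)$, where $Z$ is standard Gaussian and $\mu=\sum_ic_iF(x_i)$ satisfies $\mathbb E\mu^2\le2n\gamma^2\|c\|^2/k\le\|c\|^2/2$.

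Put $\kappa=\Pr(\|c\||Z|\le B)$. The map $\mu\mapsto\mathbb E[\hat y\mid\mu]$ is odd and $\kappa$-Lipschitz. Anderson's inequality and Gaussian integration by parts give
$$\mathbb E\hat y^2\ge\mathbb E\operatorname{clip}_B(\|c\|Z)^2\ge\big(\mathbb EZ\operatorname{clip}_B(\|c\|Z)\big)^2=\kappa^2\|c\|^2 .$$
Thus $(\mathbb E\hat yF(\tilde x))^2\le\frac12\mathbb E\hat y^2\,\mathbb EF(\tilde x)^2$, which implies $\mathbb E(\hat y-F(\tilde x))^2\ge\frac12\mathbb EF(\tilde x)^2$. Averaging gives $\bar R\gtrsim\gamma^2$. ∎

## C Upper Bounds in Theorem 5.1

Use $N,K,D$ from Section 5, with $D$ as the embedding dimension. Then
$$\Delta\lesssim\varepsilon^2,\qquad\sigma^2N\asymp\varepsilon^2,\qquad N^{-s}\lesssim\varepsilon.$$
The learner adds independent $\mathcal N(0,\sigma^2I-\hat\Sigma^{-1}/n)$ noise to each $z$. By the proof of Lemma 3.1, we may then assume $z=f+\sigma G$, where $G$ is standard Gaussian and independent of $(\beta,f)$.

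Since $p<2$, we have $\sum_{i>j}\beta_i^2\lesssim j^{-2s'}$. Hence $V_j=\operatorname{span}(a_1,\dots,a_j)$ satisfies
$$\operatorname{dist}(f,V_j)^2\lesssim j^{-2s'}\qquad(1\le j\le K).\tag{6}$$

### C.1 The Statistical Threshold

Each task satisfies $\|f-A\beta_{1:K}\|\lesssim\varepsilon$, where $A=(a_1,\dots,a_K)$ has operator norm at most $\sqrt2$. Such matrices have an $\varepsilon$-net in operator norm of log-cardinality $O(DK\log n)$. The body $\mathcal B^s_p$ has an $\varepsilon$-net in $\ell^2$ of log-cardinality $O(\varepsilon^{-1/s})=O(N)$; this is the classical entropy bound for Besov bodies (Triebel, 1997).

Fit all $T+1$ tasks jointly by least squares, using one matrix from the first net and $T+1$ vectors from the second. Break ties uniformly at random. In Gaussian noise, least squares over a finite set has risk at most a constant times the squared approximation error plus $\sigma^2$ times the log-cardinality. So
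$$\sum_{t=1}^{T+1}\mathbb E\|\hat f_t-f_t\|^2\lesssim(T+1)\varepsilon^2+\sigma^2DK\log n .$$
By exchangeability all summands are equal. Taking $T\asymp T_{\rm stat}\log n$ gives risk $O(\varepsilon^2)$ on the test task. ∎

### C.2 The Computational Threshold

**Principal components.** From $T_1=\lceil T_{\rm comp}\rceil\ge D$ tasks, form
$$\hat\Lambda=T_1^{-1}\sum_tz_tz_t^\top-\sigma^2I.$$
Let $E_j$ project onto its top $2j$ eigenvectors, and put $\rho_j=j^{-2s'-1}$.

**Lemma C.1.** For $j\le K$ and a fresh task, $\mathbb E\min\{\|E_j^\perp f\|^2,\rho_jT_1\}\lesssim j^{-2s'}$.

*Proof.* Let $\Lambda=T_1^{-1}\sum_tf_tf_t^\top$. Given the $f_t$, the matrix $T_1^{-1}\sum_tf_tG_t^\top$ has the law of $T_1^{-1/2}\Lambda^{1/2}\tilde G$, where $\tilde G$ is a $D\times D$ standard Gaussian matrix. Except with probability $Ce^{-cD}$, standard Gaussian matrix bounds give
$$\|\tilde G\|_{\rm op}\le3\sqrt D,\qquad\Big\|T_1^{-1}\sum_tG_tG_t^\top-I\Big\|_{\rm op}\lesssim\sqrt{D/T_1}.$$
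For a unit vector $x$, the cross term in $x^\top\hat\Lambda x$ is then at most $\frac12x^\top\Lambda x+18\sigma^2D/T_1$ in absolute value. Since $\sigma^2\sqrt{D/T_1}\lesssim\rho_K\le\rho_j$,
$$\tfrac12\Lambda-C\rho_jI\preceq\hat\Lambda\preceq\tfrac32\Lambda+C\rho_jI .$$

By (6) and interlacing, the $(2j+1)$th eigenvalue of $\Lambda$ is $O(\rho_j)$. The same then holds for $\hat\Lambda$, so $\|E_j^\perp(\Lambda+\rho_jI)E_j^\perp\|_{\rm op}\lesssim\rho_j$. Consequently
$$\|E_j^\perp f\|^2\lesssim\rho_jT_1X,\qquad X=f^\top(T_1\Lambda+T_1\rho_jI)^{-1}f .$$

We bound $X$ by exchangeability, as in Mourtada and Rosasco (2022). With $A=T_1\Lambda+ff^\top$, the Sherman–Morrison formula gives
$$\mathbb E\frac X{1+X}=\frac1{T_1+1}\mathbb E\operatorname{Tr}\big(A(A+T_1\rho_jI)^{-1}\big)\lesssim\frac j{T_1}.$$
For the last step, the top $j$ eigenvalues of $A$ contribute at most $j$, and the others sum to $O(T_1j^{-2s'})$ by (6). Since $X\wedge1\le2X/(1+X)$, the lemma follows. ∎

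We estimate the three components of $f=E_Nf+E_K^\perp f+Uf$ separately, where $U=E_K-E_N$.

**Leading component.** The estimate $E_Nz$ has risk $2N\sigma^2\lesssim\varepsilon^2$.

**Trailing component.** Let $\operatorname{Proj}$ be the projection onto the centered ball of radius $2\sigma\sqrt D$, and use the estimate $E_K^\perp z-\operatorname{Proj}(E_K^\perp z)$. Since $\operatorname{Proj}$ is a contraction, the error has norm at most
$$\min\{\|E_K^\perp f\|,4\sigma\sqrt D\}+\sigma(\|G\|-2\sqrt D)_+ .$$
We have $\rho_KT_1\asymp\sigma^2DK/N\ge\sigma^2D$. By Lemma C.1 with $j=K$, the risk is $O(\varepsilon^2)$.

**Middle component.** Put $R_0^2=\rho_NK\le\rho_NT_1$. Lemma C.1 with $j=N$ and Markov's inequality give $\Pr(\|Uf\|>R_0)\lesssim N/K$.

With a fresh Gaussian vector $G'$, form $z^\pm=z\pm\sigma G'=f+w^\pm$. The noises $w^\pm$ are independent $\mathcal N(0,2\sigma^2I)$ vectors. Define the gate
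$$\chi=1\{\|Uz^+\|\le R_0+4\sigma\sqrt K\}.$$
Since $\operatorname{rank}U\le2K$, we have $\Pr(\chi=0)\lesssim N/K$. Estimate $(1-\chi)Uf$ by $(1-\chi)Uz^-$. As $w^-$ is independent of $(\chi,U)$, this costs at most $4K\sigma^2\Pr(\chi=0)\lesssim\varepsilon^2$.

It remains to estimate $\chi Uf$. Given $U$, the pair $(\chi Uf,\chi Uw^-)$ is a denoising model of dimension at most $2K$ and noise level $\sqrt2\sigma$. Moreover
$$\|\chi Uz^-\|\le R_0+4\sigma\sqrt K+2\sigma\|UG'\|,$$
and
$$nR_0^2\asymp KN^{-2s'}\varepsilon^{-2}\lesssim KN^{2(s-s')}\le K^2 .$$
So we may take $R\lesssim\sigma K$.

Run Algorithm 1 on fresh tasks processed in this way, with $\theta=2^{-s}$, $m_j=2^j$ and $2^J\asymp N$. This takes $O(K^{2q+4}\log n)$ tasks. The calculation in B.3 applies with $Ua_i$ and $\chi\beta_i$ in place of $a_i$ and $\beta_i$. By (5), the risk is $O(\sigma^2N+\sigma N^{1/2-s}+\Delta)=O(\varepsilon^2)$.

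Finally, $s'\ge(2q+4)\tau$ implies $K^{2q+4}\lesssim D$, so $K^{2q+4}\log n\lesssim T_{\rm comp}$. ∎

## D Lower Bounds in Theorem 5.1

### D.1 Hard Instances

Take the uniform design. For a sufficiently small constant $\zeta>0$, put
$$\gamma=\varepsilon n^\zeta,\qquad K'=\lfloor(\gamma\log n)^{-1/s'}\rfloor,\qquad D'=\lfloor(\gamma\log n)^{-1/\tau}\rfloor .$$
In this appendix $\Phi$ consists of the first $D'$ basis functions. Draw $\psi_1,\dots,\psi_{K'}\in\mathbb R^{D'}$ independently, either from $\mathcal N(0,I/D')$ or uniformly from the unit sphere.

Since $K'\lesssim\sqrt{D'}$, their Gram matrix lies between $I/2$ and $2I$ except with negligible probability. On this event, complete the system by an orthonormal basis of its orthogonal complement. For any constant $C$ and large $n$, every distribution on
$$\{\gamma v\psi_i:\ |v|\le C,\ i\le K'\}$$
then belongs to $\mathfrak P$. Indeed $C\gamma\le K'^{-s'}$ and $\sqrt2C\gamma D'^\tau\le1$.

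We may clip any learner to $[-B,B]$. A learner that attains $\varepsilon$ therefore has risk $O(\varepsilon^2)=o(\gamma^2)$ on these distributions, on average over the $\psi_i$.

### D.2 The Statistical Threshold

Use Gaussian $\psi_i$, and let $F=\gamma\psi_i$ with $i$ uniform. Reveal the index of every task to the learner. The posterior covariance of the test function is
$$\Big(D'\gamma^{-2}I+\sum\Phi(x)\Phi(x)^\top\Big)^{-1},$$
where the sum is over all labeled points from tasks with the test index. The expectation of this sum is at most $(n+1)(1+T/K')I$. By Jensen's inequality, the Bayes risk is at least
$$\frac{D'}{D'\gamma^{-2}+(n+1)(1+T/K')}.$$
If $T\le n^{-\delta}T_{\rm stat}$ and $\zeta$ is small, this exceeds $\gamma^2/3$ for large $n$. By D.1, no learner attains $\varepsilon$. ∎

### D.3 The Computational Threshold

Suppose a polynomial-time learner attains $\varepsilon$ with $T\le n^{-\delta}T_{\rm comp}$. We construct a test for a planted $\kappa_1\times\kappa_2$ submatrix in an $m\times D'$ binary matrix.

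Let $\kappa_2=\lfloor n^{-\zeta}\sqrt{D'}\rfloor$, and let $h$ be the largest power of two not exceeding $\kappa_2/(2n\gamma^2\log^2n)$. Set
$$\kappa_1=\lfloor n^{-\zeta}hK'\rfloor,\qquad m=\kappa_1hK',\qquad L=\lceil K'\log n\rceil .$$
Then $h=n^{-O(\zeta)}\sqrt D/N$ and $m=n^{-O(\zeta)}T_{\rm comp}$. Since $\sqrt D/N\gtrsim K/N$ is a positive power of $n$, a small $\zeta$ ensures $h\ge1$ and $T+2L=o(m)$. Also $\kappa_1=o(\sqrt m)$ and $\kappa_2=o(\sqrt{D'})$, so the conjecture applies.

**Step 1: Gaussian entries.** Put $\mu=\gamma\sqrt{2nh/\kappa_2}\le1/\log n$. For such $\mu$ there is a polynomial-time randomized map that sends a fair bit to $\mathcal N(0,1)$ and the bit $1$ to $\mathcal N(\mu,1)$, up to any prescribed inverse polynomial error in total variation (Ma and Wu, 2015; Brennan et al., 2018). Apply it to each entry. Up to $o(1)$ in total variation, we obtain a standard Gaussian matrix, with $\mu$ added on the planted submatrix if there is one.

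**Step 2: rotations.** Multiply on the right by a Haar orthogonal matrix. Multiply on the left by a block diagonal matrix of normalized $h\times h$ Hadamard blocks. The null law is unchanged. Under the alternative, row $i$ becomes
$$Y_i=\gamma\sqrt{2n}\,v_i\psi_1+G_i .$$
Here $\psi_1$ is uniform on the sphere, the $G_i$ are independent standard Gaussian vectors, and the $v_i$ are integers. Each $|v_i|$ is at most the number of planted rows in its block, and equals $1$ if that number is $1$.

The probability that some block has at least $C$ planted rows is at most $mK'^{-C}$, which vanishes for a large constant $C$. The expected number of planted rows that share a block with another is at most $\kappa_1/K'$. Let $\pi$ be the empirical law of $v_1,\dots,v_m$. With probability $1-o(1)$, it is supported in $[-C,C]$ and satisfies
$$\pi_*:=\pi(v\ne0)\in\Big[\frac1{2K'},\frac1{K'}\Big].\tag{7}$$

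**Step 3: independent prompts.** Sample $T+2L$ rows without replacement. For $k$ draws from an urn of $m$ balls with $c$ labels, sampling with and without replacement differ by at most $2ck/m$ in total variation (Diaconis and Freedman, 1980). Up to $o(1)$, the sampled $v_i$ are therefore i.i.d. from $\pi$.

For each sampled row $Y$, draw $n+1$ uniform inputs with design matrix $\boldsymbol\Phi$, and output the responses
$$y=\frac{\boldsymbol\Phi Y}{\sqrt{2n}}+\mathcal N\Big(0,\ I-\frac{\boldsymbol\Phi\boldsymbol\Phi^\top}{2n}\Big).$$
By the matrix Chernoff inequality, this covariance is positive semidefinite except with negligible probability. The result is a prompt for the task $\gamma v\psi_1$ with $v\sim\pi$. Under the null it is a prompt for the zero task. Call these the *source prompts*, and set aside two batches of $L$ of them.

**Step 4: pretraining.** Only $m^{O(1)}$ laws on the integers of $[-C,C]$ have masses in $m^{-1}\mathbb Z$. Do the following for each such law $\pi$ satisfying (7). Draw $\psi_2,\dots,\psi_{K'}$ uniformly from the sphere, and train the learner on $T$ prompts generated independently as follows:

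- with probability $1/2$, take an unused source prompt;
- with probability $\pi_*/2$ for each $i\ge2$, simulate the task $\gamma v\psi_i$ with $v\sim\pi(\cdot\mid v\neq0)$;
- otherwise, simulate the zero task.

**Step 5: the test.** Use each prompt of the first batch as a context. For each prompt $(X',y')$ of the second batch, compute the vector $\hat y$ of predictions at the inputs $X'$. Reject the null if, for some pair of prompts and some $\pi$,
$$|\langle\hat y,y'\rangle|>\|\hat y\|\log n.$$

Under the null, $y'$ is standard Gaussian and independent of $\hat y$. There are polynomially many comparisons, so the rejection probability vanishes.

Under the alternative, consider the run with the correct $\pi$. The training tasks are i.i.d. from a distribution as in D.1, in which each of the $K'$ indices has probability $\pi_*/2$ and the same amplitude law. These indices have total probability at least $1/4$, and the $\psi_i$ are exchangeable. So the learner's risk on nonzero tasks with index $1$ is $o(\gamma^2)$.

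By (7) and the choice of $L$, both batches contain a nonzero task with probability $1-o(1)$. Take the first such task in each, with amplitudes $|v|,|v'|\ge1$. Let $\boldsymbol\Phi'$ be the design matrix of $X'$. By Markov's inequality,
$$\|\hat y-\gamma v\boldsymbol\Phi'\psi_1\|=o_P(\gamma\sqrt n).$$
Also $y'=\gamma v'\boldsymbol\Phi'\psi_1+\xi$ with $\xi$ independent of $\hat y$, and $\|\boldsymbol\Phi'\psi_1\|^2=(1+o_P(1))n$. Hence
$$\frac{|\langle\hat y,y'\rangle|}{\|\hat y\|}\ge(1-o_P(1))\gamma\sqrt n-O_P(1).$$
Since $\gamma\sqrt n$ is a positive power of $n$, the test rejects with probability $1-o(1)$. This contradicts the conjecture. ∎
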